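# Prescription Effect Estimation under Low Compliance: Finite-Sample Variance Bounds and Minimax Rates with Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a fraction $\bar\gamma$ of individuals follow a randomized prescription, observing who complied can make its effect much easier to estimate. Rahier et al. (2020) proved an asymptotic variance reduction of order $\bar\gamma$ inside one homogeneous stratum. We determine the best possible reduction in a heterogeneous stratum, at every sample size $n$. Suppose that the covariates take $K$ values, or more generally that the mean untreated outcome is linear in $K$ features. We give a tuning-free, exactly unbiased estimator with variance $O(\bar\gamma/n+K/n^2)$ for every covariate distribution and compliance function. We prove that the minimax risk is of order $\min\{\bar\gamma^2,\ \bar\gamma/n+K/n^2,\ 1/n\}$. The full gain therefore survives up to $K\asymp n\bar\gamma$, against $K\asymp\sqrt{n\bar\gamma}$ for methods that disregard the prescription. We also obtain sharp rates for rare outcomes, uniformly low compliance, Hölder baselines and effect curves.

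## 1 Introduction

In medicine and online advertising, an experimenter can often randomize a *prescription* $P$ but cannot impose the treatment *intake* $T$. The quantity that guides decisions is then the Individual Prescription Effect (IPE) on an outcome $Y$, given covariates $X$:
$$\tau(x)=\mathbb E[Y\mid X=x,P=1]-\mathbb E[Y\mid X=x,P=0].\tag{1}$$

Rahier et al. (2020) write $\tau(x)$ as the compliance $\gamma(x)$ times the effect of intake, and estimate the two factors separately. Their main theorem (their Proposition 3) compares this C-IPE estimator with the difference of the two arm means. In a single stratum,
$$\lim_{n\to\infty}\frac{\mathrm{sd}(\hat\tau^{C\text{-}IPE})}{\mathrm{sd}(\hat\tau^{IPE})}\le\sqrt{\frac{2(1+\beta)\gamma}{(1-p_1)(2+\alpha)}},\tag{2}$$
where $p_1=\mathbb P(Y=1\mid P=1)$ and $\alpha,\beta\ge0$ are the relative effects of prescription and intake.

This bound holds in the limit at fixed compliance, and it requires a stratum inside which $T$ and $Y$ are unconfounded. A stratum of practical interest usually contains many covariate values, and adjusting for them creates a bias that can cancel the gain. Rahier et al. leave open both the tightness of (2) and its behaviour in high dimension.

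We answer both questions. Table 1 summarizes the answer, and shows that using $P$ and $T$ together can be polynomially better than using either alone.

**Table 1.** Minimax squared error for the effect in a stratum, with $K$ features and average compliance at most $\bar\gamma$, where $n^{-1/2}\le\bar\gamma\ll1$.

| Variables used | Order of the risk | Of order $\bar\gamma/n$ when |
|---|---|---|
| $X,P,Y$ | $1/n$ | never |
| $X,T,Y$ | $\bar\gamma/n+\min\{K^2/n^2,\bar\gamma^2\}$ | $K\lesssim\sqrt{n\bar\gamma}$ |
| $X,P,T,Y$ | $\bar\gamma/n+\min\{K,n\}/n^2$ | $K\lesssim n\bar\gamma$ |

This paper contributes:

1. Exactly unbiased pseudo-outcomes for the individual effects, to which any regression method can be applied (Section 4.1).
2. A finite-sample variance bound for them, which extends (2) to heterogeneous strata with a smaller constant (Section 4.2).
3. Minimax rates, with upper and lower bounds that match up to constants (Section 4.3).

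## 2 Related work

Three lines of research bear on our results: efficiency under non-compliance, adjustment for many covariates, and leverage corrections.

First, the efficiency gained by observing a mediator is well understood asymptotically, at a fixed distribution (Rotnitzky and Smucler, 2020; Gupta et al., 2021; Guo et al., 2023). Deng et al. (2023) reduce the variance of intention-to-treat estimates under one-sided non-compliance, using estimated compliance scores. Zhang et al. (2026) estimate heterogeneous effects among compliers. These works do not determine how the attainable gain depends jointly on compliance, sample size and dimension.

Next, the closest rates concern observational studies with $K$ covariate values and fixed overlap. Zeng et al. (2024) bound the risk of the usual estimators of the average effect by $1/n+K^2/n^2$. They also prove the lower bound $1/n+K^2/(n\log n)^2$, which Tan and Syrgkanis (2026) attain. Zeng et al. reach a term $K/n^2$ by assuming homogeneous effects, or by changing the estimand and assuming a known covariate law. We obtain that term from the randomized prescription, with unrestricted effects and a leading term $\bar\gamma/n$.

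Chen et al. (2021) combine an experiment with a possibly biased observational sample. In their model, either the experimental or the pooled estimator is rate-optimal. Our gain comes from combining two identification strategies individual by individual.

Finally, shrinking a least-squares prediction by its leverage goes back to Vovk (2001), Azoury and Warmuth (2001) and Forster and Warmuth (2002). Yang et al. (2023) apply this idea to counterfactual regression, and Lei and Ding (2021) use leverages to reduce bias in experiments. We use the prescription to restore exactly what the shrinkage removes. For discrete covariates, this correction is in the spirit of Good (1953). Our proofs also use barycentric spanners (Awerbuch and Kleinberg, 2008), Poissonization as in Wu and Yang (2016), and a masking device akin to secret sharing (Shamir, 1979).

## 3 Framework

### 3.1 Non-compliance setting

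We observe $n$ i.i.d. copies of $(X,P,T,Y)$, where $P,T,Y$ are binary and
$$P\sim\mathrm{Bern}(1/2),\qquad P\perp X,\qquad T\le P,\qquad Y\perp P\mid (X,T).\tag{3}$$
These conditions follow from the structural causal model of Rahier et al., with the balanced design used in (2). Put
$$\gamma(x)=\mathbb P(T=1\mid P=1,X=x),\qquad q_t(x)=\mathbb P(Y=1\mid T=t,X=x).$$
Every choice of the law of $X$ and of $\gamma,q_0,q_1$ arises from that model. Conditioning on $T$ in (1) gives their factorization $\tau=\gamma\,(q_1-q_0)$.

### 3.2 IPE in a heterogeneous stratum

Conditions (3) persist when $X$ is restricted to any stratum. We take that stratum as the population and write $\bar\tau=\mathbb E\,\tau(X)$.

Fix a feature map $\phi$ with values in $\mathbb R^K$. We call the baseline $q_0$ *linear* if
$$q_0(X)=\theta^\top\phi(X)\quad\text{a.s., for some }\theta\in\mathbb R^K.\tag{L}$$
If $X$ takes $K$ values and $\phi$ is its one-hot encoding, (L) holds automatically. The single-stratum setting of (2) is the case $K=1$. No model is imposed on $\gamma$, $q_1$ or the law of $X$.

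**Notations.** Let $\mathbf X=(X_1,\dots,X_n)$, and let $\mathcal U=\{j:T_j=0\}$ be the set of untreated individuals. For $S\subseteq\{1,\dots,n\}$, let $R^S$ be the orthogonal projection of $\mathbb R^n$ onto
$$\Big\{c:\ c_j=0\text{ for }j\notin S,\ \ \sum_jc_j\phi(X_j)=0\Big\}.$$
This is the least-squares residual matrix on $S$, padded with zeros, and it is defined whatever the rank of the design. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

## 4 Proposed Approach

### 4.1 Definition and basic properties

The variable $B_i=2(2P_i-1)Y_i$ is unbiased for $\tau(X_i)$, but its variance does not vanish with compliance. Comparing treated individuals with similar untreated ones is much less noisy, but it fails where untreated individuals are scarce. We let the leverage arbitrate between the two.

Put $R^{(i)}=R^{\mathcal U\cup\{i\}}$ and $h_i=1-R^{(i)}_{ii}$, and define
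$$Z_i=2T_i\sum_jR^{(i)}_{ij}Y_j+h_iB_i,\qquad \hat\tau=\frac1n\sum_iZ_i.\tag{4}$$
For one-hot features, suppose that $n_i$ other individuals are untreated and share the covariates of $i$, and that their mean outcome is $\bar Y_i$. Then
$$Z_i=\frac{n_i}{n_i+1}\,2T_i(Y_i-\bar Y_i)+\frac{B_i}{n_i+1}.$$

**Proposition 1.** *Under (L), $\mathbb E[Z_i\mid\mathbf X]=\tau(X_i)$ for every $i$. Without (L),*
$$|\mathbb E\hat\tau-\bar\tau|\le2\,\mathrm{dist}(q_0)\,\mathrm{dist}\Big(\frac{\gamma}{2-\gamma}\Big),\qquad \mathrm{dist}(f)^2=\inf_\theta\mathbb E\big(f(X)-\theta^\top\phi(X)\big)^2.$$

All proofs are in the appendix. The second claim says that $\hat\tau$ is doubly robust at every sample size.

### 4.2 Finite-sample variance properties

The $Z_i$ are dependent, but their covariance matrix is dominated by a small diagonal matrix.

**Proposition 2.** *Assume (L) and $q_0\le\rho_0\le1$. Put $\bar h_i=\mathbb E[h_i\mid\mathbf X]$ and*
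$$\nu=2\gamma\max(q_0,q_1)+\frac{2\rho_0\gamma^2}{2-\gamma}-\tau^2.$$
*Then $\sum_i\bar h_i\le\min(2K,n)$, and for all weights $\omega_i$ depending only on $\mathbf X$,*
$$\mathrm{sd}\Big(\sum_i\omega_iZ_i\,\Big|\,\mathbf X\Big)\le\Big(\sum_i\omega_i^2\nu(X_i)\Big)^{1/2}+4\Big(\rho_0\sum_i\omega_i^2\bar h_i\Big)^{1/2}.\tag{5}$$
*If also $q_1\le\rho_1$ with $\rho_1\ge\rho_0$, then*
$$\mathrm{sd}(\hat\tau)\le2\sqrt{\frac{\rho_1\,\mathbb E\gamma(X)}{n}}+\frac{4\sqrt{\rho_0\min(2K,n)}}{n}.\tag{6}$$

A linear smoother thus has the same bias whether it is applied to the $Z_i$ or to the $B_i$. With the $Z_i$, the noise contributed by individual $i$ is only $O(\gamma(X_i)+\bar h_i)$. We deduce the direct extension of (2).

**Proposition 3.** *Let $X$ take at most $K$ values and let $\phi$ be one-hot. Assume $q_0\le q_1$, $q_0\le\rho_0$ and $\gamma\le\Gamma\le1$. Write $p_0=\mathbb P(Y=1\mid P=0)>0$, $p_1=(1+\alpha)p_0<1$ and $\mathbb P(Y=1\mid T=1)=(1+\beta)p_0$. Then for every $n$,*
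$$(1-2^{-n})\frac{\mathrm{sd}(\hat\tau)}{\mathrm{sd}(\hat\tau^{IPE})}\le\sqrt{\frac{2(1+\beta)\,\mathbb E\gamma(X)}{(2-\Gamma)(1-p_1)(2+\alpha)}}+4\sqrt{\frac{K\rho_0}{np_0(1-p_1)(2+\alpha)}}.$$

The leading term is (2) divided by $\sqrt{2-\Gamma}$. For $K=1$ and $n\to\infty$, this constant can also be extracted from the limiting variances computed by Rahier et al. The advance is that it holds for an unbiased estimator in a heterogeneous stratum, with a remainder of order $\sqrt{K/n}$.

### 4.3 Minimax properties

Let $0<\bar\gamma\le\Gamma\le1$ and $0<\rho_0\le\rho_1\le1$. Consider all laws satisfying (3) and (L), with $X\in\mathbb R^K$ and $\phi(x)=x$, such that
$$\mathbb E\gamma(X)\le\bar\gamma,\qquad\text{and a.s.}\quad\gamma\le\Gamma,\quad q_0\le\rho_0,\quad q_1\le\rho_1.$$
Let $\mathcal R$ be the minimax mean squared error for $\bar\tau$ over this class. Let $\mathcal R_{-P}$ and $\mathcal R_{-T}$ be the same quantity for estimators that do not observe $P$ or $T$, respectively. The following is our main result.

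**Proposition 4.** *Put $r=\min\{\bar\gamma^2\rho_1^2,\ \bar\gamma\rho_1/n\}$. For all $n,K\ge1$, with universal constants,*
$$\begin{aligned}
\mathcal R&\asymp r+\min\Big\{\bar\gamma^2\rho_0^2,\ \Big(\frac{\rho_0\Gamma K}{n}\Big)^2,\ \frac{\rho_0\min(K,n)}{n^2}\Big\},\\
\mathcal R_{-P}&\asymp r+\min\Big\{\bar\gamma^2\rho_0^2,\ \Big(\frac{\rho_0\Gamma K}{n}\Big)^2\Big\},\\
\mathcal R_{-T}&\asymp\min\Big\{\bar\gamma^2\rho_1^2,\ \frac{\rho_0+\bar\gamma\rho_1}{n}\Big\}.
\end{aligned}$$
*According to the parameters, the first rate is attained by $\hat\tau$, $\frac1n\sum_iT_iZ_i$, $\frac2n\sum_iT_iY_i$ or $0$.*

**Remark 1.** For fixed $K$, large $n$ and $\rho_1=(1+\beta)\rho_0$, we get $\mathcal R/\mathcal R_{-T}\asymp\min\{1,(1+\beta)\bar\gamma\}$. The dependence of (2) on compliance and on $\beta$ is therefore optimal among all estimators.

**Remark 2.** For $\Gamma=\rho_0=\rho_1=1$ and $\bar\gamma\ge n^{-1/2}$, the optimal gain is
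$$\mathcal R/\mathcal R_{-T}\asymp\min\{1,\ \bar\gamma+K/n\}.$$
For instance, $\bar\gamma=n^{-1/4}$ and $K\asymp n^{3/4}$ give $\mathcal R\asymp n^{-5/4}$, whereas $\mathcal R_{-T}\asymp n^{-1}$ and $\mathcal R_{-P}\asymp n^{-1/2}$.

The next result shows that the term $K/n^2$ is already unavoidable for discrete covariates. It also replaces (L) by smoothness. Let $\mathcal H^s$ be the unit Hölder ball of order $s>0$ on $[0,1]^d$. Its elements have derivatives up to order $\lceil s\rceil-1$ bounded by $1$, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $1$. In statements involving $\mathcal H^s$, constants depend on $s$ and $d$ only.

**Proposition 5.** *Consider laws satisfying (3) with $\mathbb E\gamma(X)\le\bar\gamma$.*

*(i) If $X\in\{1,\dots,K\}$, the minimax risk for $\bar\tau$ is of order $\min\{\bar\gamma^2,\ \bar\gamma/n+K/n^2,\ 1/n\}$.*

*(ii) If $X$ has an arbitrary law on $[0,1]^d$ and $q_0\in\mathcal H^s$, it is of order*
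$$\min\Big\{\bar\gamma^2,\ \ \frac{\bar\gamma}{n}+\bar\gamma^2(n\bar\gamma)^{-4s/(2s+d)},\ \ \frac1n\Big\}.$$

As $\bar\gamma\to0$ with $n\bar\gamma\to\infty$, the risk $\bar\gamma/n$ is thus attainable exactly when $s\ge d/2$. The exponent in (ii) is the one of Robins et al. (2009) when one nuisance function has no smoothness. Here it is attained with no condition on the covariate law, and with $n\bar\gamma$ as the effective sample size.

Lastly, (5) also gives the optimal rate for an entire effect curve. Suppose that the covariates are $(V,X)$, where $V$ contains the features used for targeting, and let $f(v)=\mathbb E[\tau(V,X)\mid V=v]$.

**Proposition 6.** *Consider laws satisfying (3) in which $V$ is uniform on $[0,1]^d$, $q_0$ is linear in $X\in\mathbb R^K$, $\mathbb E\gamma\le\bar\gamma$ and $f/\bar\gamma\in\mathcal H^s$. The minimax integrated squared error for $f$ is of order*
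$$\bar\gamma^2\min\Big\{1,\ \Big(\frac{\sigma^2}{n\bar\gamma^2}\Big)^{2s/(2s+d)}\Big\},\qquad\sigma^2=\bar\gamma+\min(K/n,1).$$

## 5 Conclusion and Future Work

The variance reduction found by Rahier et al. extends to heterogeneous strata and finite samples. Under a bound on average compliance, it persists until the number of features reaches the order of the number of treated individuals, and no estimator goes further.

Our study is theoretical, and it leaves open (i) logistic baselines, (ii) the exact rates in the two classes of Proposition 5 under an additional bound $\gamma\le\Gamma\ll1$, and (iii) adaptation to unknown smoothness.

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
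- Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
- Deng, A., Yuan, L.-H., Kanai, N. and Salama-Manteau, A. (2023). Zero to hero: exploiting null effects to achieve variance reduction in experiments with one-sided triggering. *WSDM*. arXiv:2112.13299.
- Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*
- Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*.
- Guo, F. R., Perković, E. and Rotnitzky, A. (2023). Variable elimination, graph reduction and the efficient g-formula. *Biometrika*. arXiv:2202.11994.
- Gupta, S., Lipton, Z. and Childers, D. (2021). Estimating treatment effects with observed confounders and mediators. *UAI*. arXiv:2003.11991.
- Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*.
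- Rahier, T., Héliou, A., Martin, M., Renaudin, C. and Diemert, E. (2020). Individual treatment prescription effect estimation in a low compliance setting. arXiv:2008.03235.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*
- Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR*.
- Shamir, A. (1979). How to share a secret. *Commun. ACM*.
- Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vovk, V. (2001). Competitive on-line statistics. *Int. Stat. Rev.*
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
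- Yang, Y., Kuchibhotla, A. and Tchetgen Tchetgen, E. (2023). Forster–Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhang, R., Doss, C. and Huling, J. (2026). Estimation of heterogeneous principal effects under principal ignorability. arXiv:2603.08963.

## A Proofs

Write $\gamma_i=\gamma(X_i)$, $\tau_i=\tau(X_i)$, $\pi_i=\gamma_i/2$ and $\eta_i=\pi_i/(1-\pi_i)\le\gamma_i$. Functions of the covariates are identified with their vectors of sample values. In A.1 and A.2, expectations are conditional on $\mathbf X$ until we average over it.

If $G$ depends only on $\mathbf X$ and $(T_j)_{j\notin I}$, independence gives, conditionally on $\mathbf X$,
$$\mathbb E\Big[G\prod_{i\in I}T_i\Big]=\mathbb E[G]\prod_{i\in I}\pi_i=\mathbb E\big[G\,\mathbf 1\{I\subseteq\mathcal U\}\big]\prod_{i\in I}\eta_i.\tag{7}$$

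### A.1 Proposition 1

**Proof.** Condition on $(T_j)_{j\ne i}$, which fixes $R^{(i)}$ and $h_i$. Then $B_i$ has mean $\tau_i$, and $2T_iY_i$ has mean $\gamma_iq_1(X_i)$. For untreated $j\ne i$, $2T_iY_j$ has mean $\gamma_iq_0(X_j)$. Hence
$$\mathbb E[Z_i\mid(T_j)_{j\ne i}]=(1-h_i)\tau_i+\gamma_i(R^{(i)}q_0)_i+h_i\tau_i.$$
Under (L) the middle term vanishes.

In general, (7) shows that the sum of the middle terms has expectation $2\mathbb E\langle\eta,R^{\mathcal U}q_0\rangle$. The orthogonal projection $R^{\mathcal U}$ annihilates linear functions of $\phi$, so for all $\theta,\theta'$,
$$|\langle\eta,R^{\mathcal U}q_0\rangle|\le\|\eta-\theta'^\top\phi\|\,\|q_0-\theta^\top\phi\|.$$
Average over $\mathbf X$, apply Cauchy–Schwarz and divide by $n$. ∎

### A.2 Proposition 2

The proof relies on a deterministic lemma, in which $0/0=0$.

**Lemma 1.** *Let $R=R^S$ and $\kappa_{ik}=R_{ik}^2/R_{kk}$. For distinct $i,k\in S$ and every vector $u$ supported on $S$:*

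*(a) $R^{S\setminus k}_{ii}=R_{ii}-\kappa_{ik}$, $\ \kappa_{ik}\le1$, and $\sum_{j\ne k}\kappa_{jk}\le1-R_{kk}$;*

*(b) $|(R^{S\setminus k}R^{S\setminus i})_{ik}+R_{ik}|\le\sqrt{\kappa_{ik}\kappa_{ki}}$;*

*(c) $\sum_{i\ne k}|u_iu_k|\sqrt{\kappa_{ik}\kappa_{ki}}\le\sum_ku_k^2(1-R_{kk})$.*

**Proof.** Let $r_k$ be the $k$-th column of $R$. Then $\langle r_i,r_k\rangle=R_{ik}$, so $R_{ik}^2\le R_{ii}R_{kk}$. A vector $c$ in the range of $R$ has $c_k=\langle c,r_k\rangle$, and therefore $R^{S\setminus k}=R-r_kr_k^\top/R_{kk}$. Together with $\sum_{j\ne k}R_{jk}^2=R_{kk}-R_{kk}^2$, this gives (a). Next,
$$(R^{S\setminus k}R^{S\setminus i})_{ik}=\Big\langle r_i-\frac{R_{ik}}{R_{kk}}r_k,\ r_k-\frac{R_{ik}}{R_{ii}}r_i\Big\rangle=-R_{ik}+\frac{R_{ik}^3}{R_{ii}R_{kk}},$$
which gives (b). For (c), bound each term by $(u_k^2\kappa_{ik}+u_i^2\kappa_{ki})/2$ and use (a). ∎

**Proof of Proposition 2.** There are four steps.

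**1. Decomposition.** Put $e_i=Y_i-q_0(X_i)$, $A_i=2T_ie_i$ and $D_i=B_i-A_i$. By (L), we may replace $Y_j$ by $e_j$ in the sum in (4). Hence $\sum_i\omega_i(Z_i-\tau_i)=F_1+F_2+F_3$, where
$$F_1=\sum_i\omega_i(A_i-\tau_i),\qquad F_2=2\sum_{j\in\mathcal U}W_je_j,\qquad F_3=\sum_i\omega_ih_iD_i,$$
and $W_j=\sum_{i\notin\mathcal U}\omega_iR^{(i)}_{ij}$. Below, $u_i=\omega_i\eta_i\mathbf 1\{i\in\mathcal U\}$.

**2. Bound on $F_1+F_2$.** The $A_i$ are independent with means $\tau_i$. Evaluating all functions at $X_i$,
$$\mathbb EA_i^2=2\gamma\,(q_1-2q_0q_1+q_0^2)\le2\gamma\max(q_0,q_1).$$
Condition on all intakes and on the treated outcomes. This fixes $F_1$ and the $W_j$, while the $e_j$ with $j\in\mathcal U$ remain independent and centred, with variance at most $\rho_0$. So
$$\mathbb E(F_1+F_2)^2\le\mathbb EF_1^2+4\rho_0\,\mathbb E\sum_{j\in\mathcal U}W_j^2.$$

Expand $\sum_{j\in\mathcal U}W_j^2$ over ordered pairs $(i,k)$ of treated individuals. The diagonal terms equal $\omega_i^2T_ih_i(1-h_i)$, with expectation at most $\omega_i^2\pi_i\bar h_i$. For $i\ne k$, the term is
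$$\omega_i\omega_kT_iT_k\,(R^{S\setminus k}R^{S\setminus i})_{ik},\qquad S=\mathcal U\cup\{i,k\}.$$
The set $S$ does not depend on $T_i$ or $T_k$. By (7) and Lemma 1(b,c), with $R=R^{\mathcal U}$, the off-diagonal terms have total expectation
$$\mathbb E\sum_{i\ne k}u_iu_k(R^{\mathcal U\setminus k}R^{\mathcal U\setminus i})_{ik}\le\mathbb E\Big[-u^\top Ru+\sum_ku_k^2R_{kk}+\sum_ku_k^2(1-R_{kk})\Big]\le\mathbb E\|u\|^2.$$
Since $\mathbb Eu_i^2=\omega_i^2\pi_i^2/(1-\pi_i)=\omega_i^2\gamma_i^2/(4-2\gamma_i)$, we obtain
$$\mathbb E(F_1+F_2)^2\le\sum_i\omega_i^2\big(\nu(X_i)+2\rho_0\gamma_i\bar h_i\big).\tag{8}$$

**3. Bound on $F_3$.** The variable $D_i$ is centred and independent of $h_i$. It equals $2q_0(X_i)$ if $T_i=1$, and $D_i^2=4Y_i$ otherwise. Thus $\mathbb ED_i^2\le4\rho_0$ and $\mathbb E[T_iD_i]=2\pi_iq_0(X_i)$.

For $i\ne k$, condition on the other intakes and take $R=R^{\mathcal U\cup\{i,k\}}$. Lemma 1(a) gives
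$$h_i=1-R_{ii}+T_k\kappa_{ik},\qquad h_k=1-R_{kk}+T_i\kappa_{ki}.\tag{9}$$
The factors $h_iD_k$ and $h_kD_i$ are conditionally independent. Their product therefore has conditional mean $4\pi_i\pi_kq_0(X_i)q_0(X_k)\kappa_{ik}\kappa_{ki}$.

Now use $\kappa_{ik}\kappa_{ki}\le\sqrt{\kappa_{ik}\kappa_{ki}}$, (7) and Lemma 1(c):
$$\mathbb EF_3^2\le4\rho_0\sum_i\omega_i^2\bar h_i+4\rho_0^2\,\mathbb E\sum_ku_k^2(1-R^{\mathcal U}_{kk})\le6\rho_0\sum_i\omega_i^2\bar h_i.$$
The last inequality holds because $\mathbb E[u_k^2(1-R^{\mathcal U}_{kk})]=\omega_k^2\bar h_k\pi_k^2/(1-\pi_k)\le\omega_k^2\bar h_k/2$.

**4. Wrap up.** Minkowski's inequality and $\sqrt2+\sqrt6<4$ give (5). The sum $\sum_{i\in\mathcal U}(1-R^{\mathcal U}_{ii})$ is the rank of $(\phi(X_i))_{i\in\mathcal U}$, so it is at most $K$. Its expectation is $\sum_i(1-\pi_i)\bar h_i\ge\frac12\sum_i\bar h_i$. As $h_i\le1$, this proves $\sum_i\bar h_i\le\min(2K,n)$.

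Now average over $\mathbf X$. The conditional mean of $\hat\tau$ adds at most $\mathbb E\tau(X)^2/n$ to the variance. Minkowski's inequality gives
$$\mathrm{sd}(\hat\tau)\le\sqrt{\mathbb E[(\nu+\tau^2)(X)]/n}+4\sqrt{\rho_0\min(2K,n)}/n,$$
and $\nu+\tau^2\le4\rho_1\gamma$ yields (6). ∎

### A.3 Proposition 3

**Proof.** Each $R^S$ is block diagonal over the values $x$ of $X$. Given $\mathbf X$, the blocks of pseudo-outcomes are therefore independent. Apply (5) in each block with one feature and with $q_0(x)$ in place of $\rho_0$. In that block,
$$\nu+\tau^2\le\frac{4\gamma q_1}{2-\gamma},\qquad\sum_i\bar h_i\le2.$$
Moreover $\mathbb E[\gamma q_1]=(1+\beta)p_0\,\mathbb E\gamma$. Combining the blocks by Minkowski's inequality as in Step 4 above,
$$\mathrm{sd}(\hat\tau)\le\sqrt{\frac{4(1+\beta)p_0\,\mathbb E\gamma}{(2-\Gamma)n}}+\frac{\sqrt{32K\rho_0}}{n}.$$

As in Rahier et al., the mean of an empty arm is set to $0$. If $n'$ is the size of either arm, Cauchy–Schwarz gives $\mathbb E[\mathbf 1\{n'>0\}/n']\ge2(1-2^{-n})^2/n$. Condition on the prescriptions and use $p_0\le p_1$ to get
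$$\mathrm{Var}(\hat\tau^{IPE})\ge\frac{2(1-2^{-n})^2}{n}\,p_0(1-p_1)(2+\alpha).$$
Taking the ratio proves the claim. ∎

### A.4 Proposition 4

We use three standard facts (Tsybakov, 2009, Chapter 2).

- **Pinsker.** Two product laws are at total variation distance at most $(\frac12\sum_i\chi_i^2)^{1/2}$, where the $\chi_i^2$ are the chi-square divergences of the factors.
- **Le Cam.** Suppose that two priors fix the target at values $\Delta$ apart, and that the resulting laws of the data are within total variation $3/4$. Then the minimax risk is at least $\Delta^2/32$.
- **Assouad.** Consider a hypercube of priors whose coordinates act on the target function on disjoint cells. If every edge satisfies Le Cam's conditions, with $\Delta$ measured in $L^2$, then these bounds add over the coordinates.

**Proof.** There are four steps.

**1. Upper bounds.** The estimator $0$ has risk at most $\bar\gamma^2\rho_1^2$. The mean of the $B_i$ is unbiased, with variance at most $4\mathbb EY/n\le(4\rho_0+2\bar\gamma\rho_1)/n$. These two estimators bound $\mathcal R_{-T}$. For the other risks, we may now assume $r=\bar\gamma\rho_1/n$.

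The estimator $\frac2n\sum_iT_iY_i$ has bias at most $\bar\gamma\rho_0$ and variance at most $2r$. By (6), $\hat\tau$ has risk $\lesssim r+\rho_0\min(K,n)/n^2$.

It remains to study $\frac1n\sum_iT_iZ_i$, which does not involve $P$ because $T_iB_i=2T_iY_i$. With $\omega_i=1$,
$$\sum_i(T_iZ_i-\tau_i)=F_1+F_2+2\sum_iT_ih_iq_0(X_i).$$
Given $\mathbf X$, equations (7) and (9) yield, with $R=R^{\mathcal U}$,
$$\mathbb E\Big(\sum_iT_ih_i\Big)^2\le\sum_i\pi_i+\Gamma^2\,\mathbb E\sum_{i\ne k\in\mathcal U}(1-R_{ii}+\kappa_{ik})(1-R_{kk}+\kappa_{ki}).$$
Both factors lie in $[0,1]$, so their product is at most $(1-R_{ii})(1-R_{kk})+\kappa_{ik}+\kappa_{ki}$. By Lemma 1(a) and the rank bound, the double sum is at most $K^2+2K$. With (8) and $\mathbb E\tau(X)^2\le\bar\gamma\rho_1$, the risk is $\lesssim r+(\rho_0\Gamma K/n)^2$.

**2. A homogeneous pair.** Take $X=(1,0,\dots,0)$, $\gamma=\bar\gamma$, $q_0=\rho_0/4$ and $q_1=(1+t)\rho_1/4$, with $t\in[0,1]$. Relative to $t=0$, the target moves by $t\bar\gamma\rho_1/4$. The chi-square divergence of one observation is at most $t^2\bar\gamma\rho_1/6$.

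At $t=0$, $\mathbb P(Y=1\mid P=1)$ lies between $(\rho_0+\bar\gamma\rho_1)/8$ and $1/4$. When $T$ is hidden, the divergence is therefore at most $(t\bar\gamma\rho_1)^2/(3\rho_0+3\bar\gamma\rho_1)$.

In each case, choose the largest $t\le1$ that makes the bound at most $1/n$. This gives $\mathcal R_{-P}\ge\mathcal R\gtrsim r$ and the lower bound on $\mathcal R_{-T}$. If $K=1$ we are done, because $\min\{\bar\gamma^2\rho_0^2,\rho_0^2/n^2\}\le r$. Assume from now on that $K\ge2$.

**3. A confounded pair.** Let $g\in(0,1]$. We define two laws satisfying (3), with $q_1=0$ and with a scalar covariate $Q$ equal to the baseline $q_0$.

- Under $M_1$, $Q$ is uniform on $\{0,\rho_0/2\}$ and $\gamma=g\mathbf 1\{Q>0\}$.
- Under $M_0$, $\gamma=g/2$ and $Q$ is the constant $q^*=\frac{\rho_0}{4}\cdot\frac{1-g/2}{1-g/4}\in[\rho_0/6,\rho_0/4]$.

The effects are $-g\rho_0/4$ and $-gq^*/2$, which are at least $g\rho_0/8$ apart. Both laws have $\mathbb P(T=1)=g/4$ and $\mathbb P(T=0,Y=1)=\frac{\rho_0}4(1-g/2)$. They thus agree on $(T,Y)$ and on $(P,T)$.

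Consequently, the four cells of $(P,T,Y)$ with $T=0$ all differ by the same absolute amount, namely $(\rho_0/4-q^*)/2\le g\rho_0/24$. Each has mass at least $q^*/4\ge\rho_0/24$ under $M_0$. So the chi-square divergence for $(P,T,Y)$ is at most $g^2\rho_0/6$.

**4. Masking the confounder.** Put
$$w=\min\Big\{1,\frac{K-1}{4n}\Big\}\ge\frac{\min(K,n)}{8n},$$
and fix $a\in\mathbb R^{K-1}$. With probability $1-w$, an individual has $X=0$ and $\gamma=q_0=q_1=0$. Otherwise the individual is *active*: it is drawn from $M_b$, where $b\in\{0,1\}$ is the hypothesis, and has
$$X=(\xi,\ Q+a^\top\xi),\qquad\xi\sim N(0,I_{K-1})\text{ independent of }(Q,P,T,Y).$$
Then $q_0(X)=(-a^\top,1)X$ is linear, and $\gamma$ is a function of $X$. The law belongs to our class whenever $g\le\min\{\Gamma,\bar\gamma/w\}$. The two targets do not depend on $a$, and they differ by at least $wg\rho_0/8$.

Give $a$ the prior $N(0,\Lambda^2I)$. By Markov's inequality, more than $K-1$ individuals are active with probability at most $1/4$, and this probability is the same under both hypotheses. Otherwise, the matrix $\Xi$ whose rows are their vectors $\xi$ has full row rank almost surely.

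Condition on the activity indicators and on all the variables $(\xi,Q,P,T,Y)$. The last coordinates of the active individuals then have law $N((Q_i)_i,\Lambda^2\Xi\Xi^\top)$. Its total variation distance to $N(0,\Lambda^2\Xi\Xi^\top)$ tends to $0$ as $\Lambda\to\infty$.

By dominated convergence, the distance between the two laws of the data is at most $1/4+o(1)$, plus the distance between the samples of $(\text{activity},P,T,Y)$. This last term is zero when $P$ is hidden, and is at most $(nwg^2\rho_0/12)^{1/2}$ otherwise.

Apply Le Cam's bound with $g=\min\{\Gamma,\bar\gamma/w\}$ for $\mathcal R_{-P}$, and with $g=\min\{\Gamma,\bar\gamma/w,(nw\rho_0)^{-1/2}\}$ for $\mathcal R$:
$$\mathcal R_{-P}\gtrsim\min\{w\Gamma\rho_0,\ \bar\gamma\rho_0\}^2,\qquad\mathcal R\gtrsim\min\{w\Gamma\rho_0,\ \bar\gamma\rho_0,\ \sqrt{w\rho_0/n}\}^2.$$
Since $\Gamma\ge\bar\gamma$, we have $8w\Gamma\ge\min\{\Gamma K/n,\bar\gamma\}$. Together with Step 2, this proves the lower bounds. ∎

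### A.5 Proposition 5

**Proof.** Put $N=n\bar\gamma$. The estimator $0$ and the mean of the $B_i$ give the upper bounds $\bar\gamma^2$ and $4/n$. The homogeneous pair of A.4, with $\rho_0=\rho_1=1$, gives the lower bound $\min\{\bar\gamma^2,\bar\gamma/n\}$ in both classes. We may therefore assume $N\ge1$. The remaining upper bound in (i) is (6). Three steps complete the proof.

**1. Upper bound in (ii).** Split $[0,1]^d$ into $m^d$ equal cubes. Let $\psi(x)\in\mathbb R^M$ list the monomials of degree less than $s$, including the constant.

In each cube, we sort the individuals into layers $G_1,G_2,\dots$ using $\mathbf X$ only. Among the individuals not yet placed, $G_t$ indexes a basis of the span of their vectors $\psi(X_i)$. We choose this basis to maximize the absolute determinant within that span, with ties broken by index. Then $1\le|G_t|\le M$. By Cramer's rule, each $i\in G_{t+1}$ satisfies
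$$\psi(X_i)=\sum_{j\in G_t}c_{ij}\psi(X_j),\qquad|c_{ij}|\le1.$$

If $i\in G_{t+1}$ and everyone in $G_t$ is untreated, set $\tilde Z_i=2T_i(Y_i-\sum_{j\in G_t}c_{ij}Y_j)$. In all other cases, including $i\in G_1$, set $\tilde Z_i=B_i$. The estimator is the mean of the $\tilde Z_i$.

Condition on $\mathbf X$. The choice between the two formulas is independent of individual $i$. The bias of $\tilde Z_i$ is thus zero in $G_1$, and in later layers it is at most
$$\gamma_i\Big|q_0(X_i)-\sum_jc_{ij}q_0(X_j)\Big|\lesssim\gamma_im^{-s},$$
because the $c_{ij}$ reproduce the Taylor polynomial of $q_0$ on the cube.

For $i\in G_{t+1}$ we have $\mathbb E\tilde Z_i^2\le2(1+M)^2\gamma_i+2\sum_{j\in G_t}\gamma_j$. The first layers contain at most $Mm^d$ individuals, each with $\tilde Z_i^2\le4$. Two of the $\tilde Z_i$ are independent unless they lie in equal or adjacent layers of one cube. Hence
$$\mathrm{Var}\Big(\sum_i\tilde Z_i\,\Big|\,\mathbf X\Big)\le3M\sum_i\mathbb E[\tilde Z_i^2\mid\mathbf X]\lesssim\sum_i\gamma_i+m^d.$$
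Finally, $\mathbb E(\sum_i\gamma_i)^2\le2N^2$ and $\mathrm{Var}(\sum_i\tau_i)\le N$. The risk is therefore $\lesssim(N+m^d+N^2m^{-2s})/n^2$. Take $m=\lceil N^{2/(2s+d)}\rceil$.

**2. A lower bound with $J+1$ atoms.** Let $1\le J\le n$, $0<\delta\le1/2$ and
$$\lambda=\min\Big\{1,\ \frac NJ,\ \frac1{10\delta\sqrt J}\Big\}.$$
One atom has weight $20n$ and $\gamma=0$. Each of $J$ further atoms is independently, with equal probabilities, either *rare* (weight $\lambda$, $\gamma=1$) or a *decoy* (weight $1$, $\gamma=0$). The law of $X$ is proportional to the weights, whose total $\mu$ lies in $[20n,21n]$. Thus $\mathbb E\gamma\le J\lambda/(20n)\le\bar\gamma$.

Under the null, $q_0=q_1=1/2$ everywhere and $\bar\tau=0$. Under the alternative, $q_0$ is lowered to $1/2-\delta$ at the rare atoms. Then $\bar\tau\ge\Delta:=J\lambda\delta/(42n)$ with prior probability at least $1/2$.

Draw a $\mathrm{Poisson}(\mu)$ number of observations. The counts of $(P,T,Y)$ at different atoms are independent, even after averaging over the prior. At each of the $J$ atoms, their law is $(H+L_b)/2$. Here $H$ is the law at a decoy, and $L_0,L_1$ are the null and alternative laws at a rare atom. The chi-square divergence is $\sum(L_1-L_0)^2/(2H+2L_0)$. We split this sum by the number $\ell$ of observations at the atom.

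- For $\ell=0$, the contribution is zero.
- For $\ell=1$, only the two outcomes with $P=0$ contribute. Each has $|L_1-L_0|\le\lambda\delta/2$ and $H=e^{-1}/4$, for a total of at most $e\lambda^2\delta^2$.
- For $\ell\ge2$, drop $H$. One observation at a rare atom has divergence $2\delta^2$, so the contribution is at most
$$\frac12\sum_{\ell\ge2}\frac{\lambda^\ell}{\ell!}\big((1+2\delta^2)^\ell-1\big)\le\delta^2\lambda(e^{2\lambda}-1)\le(e^2-1)\lambda^2\delta^2.$$

The divergence per atom is at most $10\lambda^2\delta^2$. The total variation distance is therefore at most $\sqrt{5J\lambda^2\delta^2}<1/4$.

Take any estimator based on $n$ observations, and write its maximal risk as $y\Delta^2/4$. Order the Poisson sample at random. Reject the null if there are at least $n$ observations and the estimate from the first $n$ exceeds $\Delta/2$.

By Chebyshev's inequality, there are enough observations with probability at least $0.9$. The rejection probability is then at most $y$ under the null, and at least $0.45(1-y)$ under the alternative. So $0.45(1-y)-y\le1/4$, which forces $y\ge0.1$. The minimax risk is consequently
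$$\gtrsim\Delta^2\asymp n^{-2}\min\{J^2\delta^2,\ N^2\delta^2,\ J\}.\tag{10}$$

**3. Wrap up.** For (i), take $J=\min(K-1,n)$ and $\delta=1/2$. If $K=1$, the lower bound $\bar\gamma/n$ already suffices.

For (ii), the lower bound $\bar\gamma/n$ suffices when $s\ge d/2$. Otherwise, take $J=\min\{n,\lceil N^{2d/(2s+d)}\rceil\}$ and place the atoms on a grid of spacing $\asymp J^{-1/d}$. Put $\delta=cJ^{-s/d}$. For small $c=c(s,d)$, disjoint smooth bumps extend every baseline above to an element of $\mathcal H^s$. Since $J^2\delta^2\ge c^2J$ and $N^2\delta^2\ge c^2J/4$, the bound (10) is of order $J/n^2$, as required. ∎

### A.6 Proposition 6

**Proof.** Put $m=\lceil(n\bar\gamma^2/\sigma^2)^{1/(2s+d)}\rceil$ and split $[0,1]^d$ into $m^d$ equal cubes.

**1. Upper bound.** If $n\bar\gamma^2<\sigma^2$, use the estimator $0$. Otherwise, let $(b_l)$ be an orthonormal basis of the piecewise polynomials of degree less than $s$. It satisfies $\sum_lb_l^2\lesssim m^d$. Set
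$$\hat f=\sum_lb_l\cdot\frac1n\sum_ib_l(V_i)Z_i.$$
By Proposition 1, $\mathbb E\hat f$ is the projection of $f$, so the integrated squared bias is $\lesssim\bar\gamma^2m^{-2s}$. Apply (5) with $\rho_0=1$ to each coefficient and add the variance of its conditional mean. The integrated variance is
$$\lesssim\frac{m^d}{n^2}\,\mathbb E\sum_i(\gamma_i+\bar h_i)\lesssim\frac{m^d\sigma^2}{n}.$$
The choice of $m$ gives the rate.

**2. Lower bound.** Let $w$ be as in A.4. It suffices to prove the bound with $\sigma^2$ replaced by $\bar\gamma$ and, when $w\ge\bar\gamma$, with $\sigma^2$ replaced by $w$. Indeed, $\sigma^2\asymp\max(\bar\gamma,w)$ unless $K=1$ and $n\bar\gamma<1$, and in that case the first bound is already $\bar\gamma^2$.

Take $\rho_0=\rho_1=1$. For the first bound, use the homogeneous pair with $t\in\{0,1\}$. For the second, use the masked pair with $g=\bar\gamma/w$. In both cases the two effects lie in $[-\bar\gamma/4,\bar\gamma/4]$ and differ by at least $\bar\gamma/8$. The divergence of $(P,T,Y)$, together with activity in the masked case, is at most $\bar\gamma^2/(6\sigma^2)$.

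Let $\zeta_l$ be a fixed smooth bump of height $1$, rescaled to the $l$-th cube. For $\epsilon\in\{0,1\}^{m^d}$ and given $V=v$, draw the individual from member $1$ of the pair with probability $cm^{-s}\sum_l\epsilon_l\zeta_l(v)$, and from member $0$ otherwise. For small $c$, these laws belong to the class. In the masked case, $Q$ takes the three distinct values $0,q^*,1/2$, so compliance remains a function of $X$.

Flipping one $\epsilon_l$ changes $f$ by $\gtrsim\bar\gamma^2m^{-2s-d}$ in squared $L^2$ norm. For the variables $(V,\text{activity},P,T,Y)$, the divergences of the $n$ observations sum to at most $c^2nm^{-2s-d}\bar\gamma^2/\sigma^2\le c^2$. The masking argument of A.4 adds at most $1/4+o(1)$ in total variation. Assouad's bound now gives a risk $\gtrsim\bar\gamma^2m^{-2s}$. ∎
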